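# Asymptotically exact model selection for optimal transport maps from unpaired samples: Riesz-corrected validation and the condition-number barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimators of an optimal transport map are trained on unpaired samples, so their squared error cannot be measured on a validation set. The semi-dual criterion of Vacher and Vialard selects among $K$ gradients of smooth, strongly convex potentials, but loses a factor equal to their condition number $\kappa$. We show that this loss can be removed when the source has a positive continuous density on a convex domain and the true map has a continuous positive definite Jacobian. For arbitrary square-integrable candidate maps, our selection rule satisfies an oracle inequality with leading constant $1+\eta$, for every $\eta>0$. In dimension $d\ge3$, its remainder is of order $[(\log K)^{1-2/d}+\log(1/\delta)]/(\eta n)$ at confidence $1-\delta$. Averaging two candidates removes the factor $1/\eta$. Both remainders are minimax optimal. The proof rests on a linearization of the transport residual that is uniform over $H^1$ test functions. We also prove two obstructions. For unrestricted sources, no rule with a dimension-free remainder improves on the constant $\kappa$, even for two linear candidates. Without a modulus of continuity for the Jacobian, leading constant one is unattainable even for a known uniform source.

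**Keywords:** Optimal transport maps; Model selection; Aggregation; Oracle inequalities; Semi-dual criterion; Minimax lower bounds.

## 1. Introduction

Optimal transport maps are learned by wavelet, plug-in, entropic and neural methods [1–4]. Each method has tuning parameters, and a user is left with a finite archive of maps $T_1,\dots,T_K$. Let $T_0$ be the optimal map from $\mu$ to $\nu$ for the quadratic cost, and set

$$
\mathcal E(T):=\int|T-T_0|^2\,d\mu,\qquad E_k:=\mathcal E(T_k),\qquad E_*:=\min_kE_k .
$$

The aim is to retain a map whose error is close to $E_*$. In regression, held-out pairs $(X,T_0(X))$ would solve this problem. Here the samples from $\mu$ and $\nu$ are independent, and no such pair is observed. For this reason, solvers are commonly compared on synthetic problems whose solution is known [4].

The closest earlier result is due to Vacher and Vialard [5]. Suppose that $T_k=\nabla f_k$, where each $f_k$ is $\gamma$-strongly convex and $M$-smooth. They minimize the empirical version of the semi-dual functional

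$$
J(f):=\int f\,d\mu+\int f^*\,d\nu,
$$

where $f^*$ is the convex conjugate. From $n$ samples of compactly supported measures, they obtain

$$
E_{\hat k}\le\kappa E_*+O(n^{-1/2}),\qquad \kappa:=M/\gamma. \tag{1}
$$

They also show that a distortion of this order is inherent to their criterion. Its source is visible near the optimum, where $J$ weights the error by the inverse Jacobian of the map and can therefore rank two candidates differently from $\mathcal E$. This leaves open whether another rule can avoid the factor $\kappa$, and whether maps that are not regular convex gradients can be selected with comparable guarantees.

We answer both questions. Define

$$
\Phi_d(K):=\sum_{j=1}^{\lfloor\log_2K\rfloor}j^{-2/d},\qquad
\tau:=\frac{\Phi_d(K)+\log(1/\delta)}{n}. \tag{2}
$$

For large $K$, $\Phi_d(K)$ has order $1$ if $d=1$, order $\log\log K$ if $d=2$, and order $(\log K)^{1-2/d}$ if $d\ge3$. Under continuity assumptions on the true problem, and for arbitrary candidates in $L^2$, we construct an index $\hat k$ and an average $\widehat T$ of two candidates such that, with probability at least $1-\delta$,

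$$
E_{\hat k}\le(1+\eta)E_*+C\tau/\eta,\qquad
\mathcal E(\widehat T)\le(1+\eta)E_*+C\tau .
$$

These bounds hold once $n\ge n_0(\eta)\log(K/\delta)$ (Proposition 3). Both remainders are optimal (Proposition 4).

Some regularity is necessary. In the setting of (1), the constant $\kappa$ is exactly optimal among all selection rules with a dimension-free remainder, and estimators allowed to leave the archive still lose $\kappa/5$ (Proposition 5). With a uniform source, two-sided bounds on the Jacobian do not suffice for leading constant one (Proposition 6).

The analysis connects two bodies of work. The first concerns transport map estimation. Stability of the semi-dual gives fast rates over smooth or general classes of potentials [1, 6], with multiplicative constants that depend on the conditioning. The relation between transport and negative Sobolev norms is classical; see [7]. Manole et al. [8] linearize the Monge–Ampère equation to prove central limit theorems for kernel-based estimators on the torus. Our linearization (Proposition 1) must hold up to the boundary and for all $H^1$ test functions, since arbitrary candidates produce test functions with no further regularity.

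The second concerns oracle inequalities. Stone [9] proved that cross-validation is asymptotically exact for kernel density estimation. In regression, the optimal aggregation remainder is $\log K/n$ [10]. We use minimum-distance selection [11], the preselection-and-averaging argument of Lecué and Mendelson [12], and the mean estimator of Lugosi and Mendelson [13]. Correcting a pilot through an adjoint problem is the principle behind dual-weighted residuals [14] and orthogonal losses [15]. We are not aware of an earlier oracle inequality for transport maps with leading constant tending to one, or of a lower bound on that constant valid for all rules.

Section 2 fixes the model. Section 3 develops the residual and its Riesz correction. Section 4 proves the oracle inequalities and their optimality, Section 5 establishes the two obstructions, and Section 6 discusses the scope of the results.

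## 2. Problem setting

### 2.1. Unpaired validation of a finite archive

Let $T_0=\nabla f_0$, with $f_0$ convex and differentiable, and let $\nu$ be the image of $\mu$ under $T_0$. Then $T_0$ is the optimal map from $\mu$ to $\nu$ [16]. We observe independent samples

$$
X_1,\dots,X_n\sim\mu,\qquad Y_1,\dots,Y_n\sim\nu .
$$

The archive consists of $K\ge2$ fixed maps $T_k\in L^2(\mu;\mathbb R^d)$. Maps trained on independent data are covered by conditioning.

A *selection rule* returns an index. An *estimator* may return any map. Both have full access to the archive and may be randomized. Throughout, $0<\eta\le1$ and $0<\delta\le1/8$.

### 2.2. Regularity class

Let $\Omega\subset\mathbb R^d$ be a known bounded open convex set, normalized to have volume one and to contain the origin. Fix $0<\gamma<1<M$, $\Lambda\ge1$, and a continuous nondecreasing modulus $\omega$ with $\omega(0)=0$ and $\omega(t)\ge t$. The requirements $\gamma<1<M$ and $\omega(t)\ge t$ can always be met by enlarging the class.

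Let $\mathcal F$ be the set of $f\in C^2(\mathbb R^d)$ such that

$$
f(0)=0,\quad|\nabla f(0)|\le\Lambda,\quad
\gamma I\preceq\nabla^2f\preceq MI,\quad
|\nabla^2f(x)-\nabla^2f(x')|\le\omega(|x-x'|),
$$

where matrices carry the operator norm. Let $\mathcal D$ be the set of probability densities on $\Omega$ with values in $[\Lambda^{-1},\Lambda]$ and modulus of continuity $\omega$.

**Assumption 1 (Continuity).** The source $\mu$ has a density $\rho\in\mathcal D$, and $f_0\in\mathcal F$.

This assumption is in force in Sections 3 and 4. We write $\|\cdot\|$ for the norm of $L^2(\Omega,dx)$. The constants $c,C$ depend only on $d,\Omega,\gamma,M,\Lambda$. Thresholds denoted by $r$ or $n_0$ may also depend on $\omega$ and on a prescribed accuracy.

By the Arzelà–Ascoli theorem, $\mathcal F$ is compact in $C^2_{\rm loc}(\mathbb R^d)$ and $\mathcal D$ is compact in $C(\overline\Omega)$. Passing to convergent subsequences shows that, uniformly over $f,g\in\mathcal F$,

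$$
\|\nabla f-\nabla g\|\to0
\quad\Longrightarrow\quad
\sup_\Omega\big(|\nabla f-\nabla g|+|\nabla^2f-\nabla^2g|\big)\to0. \tag{3}
$$

In the same way, $L^2$-closeness implies uniform closeness on $\mathcal D$.

**Remark 1 (A sufficient condition on the marginals).** Suppose that both measures have Hölder densities, bounded away from zero, on smooth uniformly convex domains. By Caffarelli's theorem [17], $f_0\in C^{2,\alpha}(\overline\Omega)$ for some $\alpha>0$, and its Hessian is positive definite. Extend $f_0$ to a compactly supported $C^{2,\alpha}$ function. Then add a large multiple of a smooth convex function that vanishes on $\Omega$, is strongly convex outside a small neighborhood of $\overline\Omega$, and is quadratic at infinity. Assumption 1 then holds for suitable constants.

## 3. Transport residual and Riesz correction

Let $V:=\{h\in H^1(\Omega):\int_\Omega h=0\}$. By the Sobolev extension theorem and the Poincaré inequality, we may fix a linear extension such that

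$$
\|h\|_{H^1(\mathbb R^d)}\le C\|\nabla h\|,\qquad h\in V .
$$

A difference of potentials is regarded as an element of $V$ by restricting it to $\Omega$, centering it, and applying this extension.

For $f\in\mathcal F$, the map $\nabla f^*$ is the inverse of $\nabla f$. Define $A_f:=(\nabla^2f)^{-1}$ and the *transport residual*

$$
R_f(h):=\mathbb E\,h(\nabla f^*(Y))-\mathbb E\,h(X),\qquad h\in V .
$$

The residual vanishes at $f=f_0$ and depends only on the two marginals.

### 3.1. Linearization uniformly over $H^1$

A Taylor expansion of $h$ would require second derivatives. We instead change variables, so that all derivatives in the remainder fall on the displacement.

**Proposition 1 (Uniform linearization).** *For every $\theta>0$ there is $r(\theta)>0$ with the following property. If $f\in\mathcal F$ and $u:=T_0-\nabla f$ satisfies $\|u\|\le r(\theta)$, then*

$$
\Big|R_f(h)-\int_\Omega\rho\,\nabla h\cdot A_fu\Big|\le\theta\,\|\nabla h\|\,\|u\|,
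\qquad\forall h\in V. \tag{4}
$$

*Proof.* Set $S:=\nabla f^*\circ T_0$ and $v:=S-\mathrm{id}$. From $\nabla f(x+v(x))-\nabla f(x)=u(x)$ we obtain

$$
|v|\le|u|/\gamma,\qquad |v-A_fu|\le\omega(|v|)\,|v|/\gamma,
$$

and differentiation gives

$$
\nabla v(x)=A_f(Sx)\big[\nabla^2f_0(x)-\nabla^2f(Sx)\big].
$$

Fix a small $\varepsilon\le1/2$. By (3), if $\|u\|$ is small enough, then on $\Omega$

$$
|v|\le\varepsilon,\qquad|\nabla v|\le\varepsilon,\qquad|v-A_fu|\le\varepsilon|u|. \tag{5}
$$

*Step 1: the boundary layer.* Let

$$
B:=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)\le2|v(x)|\}.
$$

We claim that

$$
\int_B|v|^2\le C\varepsilon\|v\|^2. \tag{6}
$$

Let $p$ be the Minkowski gauge of $\Omega$, and let $L$ be its Lipschitz constant. Then $p=1$ on $\partial\Omega$, and $x\cdot\nabla p=p$ almost everywhere. Put

$$
g:=4L|v|,\qquad G:=(g-1+p)_+ .
$$

On $B$ we have $1-p\le g/2$, so $G\ge g/2$. The Lipschitz functions $G^3$ and $g^3$ agree on $\partial\Omega$. The divergence theorem therefore gives

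$$
\int_\Omega\operatorname{div}(xG^3)=\int_\Omega\operatorname{div}(xg^3)
=\int_\Omega\big(d\,g^3+3g^2\,x\cdot\nabla g\big)\le C\varepsilon\|v\|^2 .
$$

Where $G>0$, we have $p\ge1-4L\varepsilon$ and $|x\cdot\nabla g|\le C\varepsilon$. Hence, for small $\varepsilon$,

$$
\operatorname{div}(xG^3)=d\,G^3+3G^2(p+x\cdot\nabla g)\ge G^2
$$

almost everywhere. This proves (6).

*Step 2: change of variables.* Set $S_t:=\mathrm{id}+tv$ and $w:=\rho v$. Since $\Omega$ is convex, (5) shows that $S_t$ is injective on $\Omega$ for $0\le t\le1$. Its Jacobian determinant $J_t$ satisfies $J_t\ge2^{-d}$ and $|J_t-1|\le C\varepsilon$. In particular, $\|(\nabla h)\circ S_t\|\le C\|\nabla h\|$.

The variable $\nabla f^*(Y)$ has the law of $S(X)$. Thus

$$
R_f(h)=\int_0^1\!\!\int_\Omega\nabla h(S_tx)\cdot w(x)\,dx\,dt,
$$

first for smooth $h$ and then, by density, for $h\in H^1(\mathbb R^d)$.

Fix $t$ and let $U:=\Omega\cap S_t^{-1}(\Omega)$, so that $S_t(U)=\Omega\cap S_t(\Omega)$. Changing variables on $S_t(U)$ yields

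$$
\begin{aligned}
\int_\Omega\big[(\nabla h)\circ S_t-\nabla h\big]\cdot w
={}&\int_U\big((\nabla h)\circ S_t\big)\cdot\big[w-(w\circ S_t)J_t\big]\\
&+\int_{\Omega\setminus U}\big((\nabla h)\circ S_t\big)\cdot w
-\int_{\Omega\setminus S_t(\Omega)}\nabla h\cdot w .
\end{aligned}\tag{7}
$$

On $U$ we have $|v\circ S_t-v|\le\varepsilon|v|$ and $|\rho\circ S_t-\rho|\le\omega(\varepsilon)$. The bracket in the first term on the right is therefore at most $C(\varepsilon+\omega(\varepsilon))|v|$ in absolute value.

Both remaining domains lie in $B$. This is immediate for $\Omega\setminus U$. If $z\in\Omega\setminus B$, the closed ball of radius $2|v(z)|$ about $z$ lies in $\Omega$, and $x\mapsto z-tv(x)$ is a contraction of this ball into itself. Its fixed point shows that $z\in S_t(\Omega)$.

Apply Cauchy–Schwarz and (6) to (7), integrate in $t$, and use the last inequality in (5). The left side of (4) is then at most

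$$
C\big(\sqrt\varepsilon+\omega(\varepsilon)\big)\|\nabla h\|\,\|u\|.
$$

Choosing $\varepsilon$ small completes the proof. ∎

### 3.2. Simultaneous estimation of residuals

We use the following theorem of Lugosi and Mendelson [13]. Given $\alpha\in(0,1)$ and $n\ge C\log(2/\alpha)$ independent copies of a random vector with covariance $\Sigma$, there is an estimator of its mean, not depending on $\Sigma$, whose squared Euclidean error is at most

$$
C\big(\operatorname{tr}\Sigma+|\Sigma|\log(2/\alpha)\big)/n \tag{8}
$$

with probability at least $1-\alpha$. The constant in this statement is absolute.

**Lemma 1 (Residual estimation over a finite family).** *Fix at most $K^2$ pairs $(f,h)\in\mathcal F\times V$, and let $n\ge C\log(K/\delta)$. From $\lfloor n/3\rfloor$ samples of each marginal, one can construct estimates such that, with probability at least $1-\delta/3$, all these pairs satisfy*

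$$
|\widehat R_f(h)-R_f(h)|\le C\|\nabla h\|\sqrt\tau .
$$

*Proof.* Choose a cube $Q$ containing $\Omega$ and every $\nabla g(\Omega)$ with $g\in\mathcal F$. Both marginals have densities bounded by $C$ on $Q$. Since $\nabla f^*$ is bi-Lipschitz, both $\psi=h$ and $\psi=h\circ\nabla f^*$ satisfy $\|\nabla\psi\|_{L^2(Q)}\le C\|\nabla h\|$. It thus suffices to estimate $\mathbb E\psi(Z)$ for $K^2$ functions $\psi\in H^1(Q)$, where $Z$ has a bounded density on $Q$.

Let $(\phi_j)_{j\ge0}$ be the orthonormal Neumann eigenfunctions of $Q$, with $\phi_0$ constant. Their ordered eigenvalues satisfy $\lambda_j\ge cj^{2/d}$. With $m:=\lfloor\log_2K\rfloor$, write

$$
\psi=\text{const}+\sum_{j=1}^m\psi_j\phi_j+\psi^\perp .
$$

The vector $(\phi_j(Z)/\sqrt{\lambda_j})_{1\le j\le m}$ has covariance at most $C\operatorname{diag}(\lambda_j^{-1})$. By (8), its mean can be estimated within $C\sqrt\tau$, with failure probability $\delta/12$. Since $\sum_j\lambda_j\psi_j^2\le\|\nabla\psi\|_{L^2(Q)}^2$, this one estimate controls the middle term for every $\psi$.

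Next,

$$
\operatorname{Var}\psi^\perp(Z)\le Cm^{-2/d}\|\nabla\psi\|_{L^2(Q)}^2 .
$$

Apply (8) in dimension one to each $\psi^\perp(Z)$, with failure probability $\delta/(12K^2)$. The errors have the required order because

$$
m^{-2/d}\log(24K^2/\delta)\le C\big(m^{1-2/d}+\log(1/\delta)\big)\le Cn\tau .
$$

A union bound over the functions and the two marginals finishes the proof. ∎

### 3.3. Riesz reconstruction of a surrogate target

By (4), the residual pairs the error with $\nabla h$ through the weight $A_f$. We remove this weight by solving an elliptic problem.

Fix $f\in\mathcal F$ and $\hat\rho\in\mathcal D$. Write $\langle\cdot,\cdot\rangle_\circ$ and $\|\cdot\|_\circ$ for the inner product and norm of $L^2(\hat\rho)$. For a vector field $D\in L^2(\Omega;\mathbb R^d)$, let $h_D\in V$ solve

$$
\int_\Omega\hat\rho\,\nabla h_D\cdot A_f\nabla\varphi=\langle D,\nabla\varphi\rangle_\circ,
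\qquad\forall\varphi\in V. \tag{9}
$$

The form on the left is symmetric and coercive. Hence $h_D$ exists, depends linearly on $D$, and satisfies $\|\nabla h_D\|\le C\|D\|$.

**Proposition 2 (Surrogate target).** *Let $0<\theta\le1$. Suppose that $u:=T_0-\nabla f$ satisfies $\|u\|\le r(\theta)$, and that $\sup_\Omega|\hat\rho-\rho|\le\theta$. Then there is $T^\dagger\in L^2(\Omega;\mathbb R^d)$ such that*

$$
R_f(h_D)=\langle D,T^\dagger-\nabla f\rangle_\circ\qquad\forall D, \tag{10}
$$

*and $F(T):=\|T-T^\dagger\|_\circ^2$ satisfies*

$$
|F(T)-\mathcal E(T)|\le C\theta\big(\mathcal E(T)+\|u\|^2\big)\qquad\forall T. \tag{11}
$$

*Proof.* The error $u=\nabla(f_0-f)$ is a gradient, so $\varphi=f_0-f$ is admissible in (9). This gives

$$
\int_\Omega\hat\rho\,\nabla h_D\cdot A_fu=\langle D,u\rangle_\circ .
$$

Replacing $\hat\rho$ by $\rho$ on the left and using (4), we obtain

$$
|R_f(h_D)-\langle D,u\rangle_\circ|\le C\theta\|D\|_\circ\|u\| .
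$$

The linear functional $D\mapsto R_f(h_D)$ is therefore represented by a field within $C\theta\|u\|$ of $u$. Denote this field by $T^\dagger-\nabla f$. Then (10) holds, and $\|T^\dagger-T_0\|_\circ\le C\theta\|u\|$.

Finally, $\big|\|T-T_0\|_\circ^2-\mathcal E(T)\big|\le\Lambda\theta\,\mathcal E(T)$. Expanding $\|(T-T_0)+(T_0-T^\dagger)\|_\circ^2$ gives (11). ∎

Differences of $F$ are thus expressed through known quantities and residuals, which Lemma 1 estimates. By (11), it remains to find a pilot $f$ whose squared error is at most a constant multiple of $E_*+\tau$. That constant is multiplied by $\theta$, so its size does not limit the final leading constant.

## 4. Archive-level selection and oracle guarantees

Split each sample into three batches of size $\lfloor n/3\rfloor$. Fix $0<\theta\le1/(2\Lambda M)$ and put $r:=r(\theta)$.

### 4.1. Localization at fixed accuracy

**Lemma 2 (Localization).** *If $n\ge n_0(\theta)\log(1/\delta)$, the first batch yields $\bar f\in\mathcal F$ and $\hat\rho\in\mathcal D$ such that, with probability at least $1-\delta/3$,*

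$$
\|\nabla\bar f-T_0\|\le r/2,\qquad\sup_\Omega|\hat\rho-\rho|\le\theta. \tag{12}
$$

*Proof.* We use the standard stability of the semi-dual [1, 5]. For $f\in\mathcal F$,

$$
J(f)-J(f_0)=\mathbb E\big[f(X)+f^*(T_0X)-X\cdot T_0X\big].
$$

The integrand is the Bregman divergence of $f^*$ between $T_0X$ and $\nabla f(X)$. Hence

$$
\frac{\mathcal E(\nabla f)}{2M}\le J(f)-J(f_0)\le\frac{\mathcal E(\nabla f)}{2\gamma}.
$$

Let $\bar f$ minimize the empirical semi-dual over a sufficiently fine finite net of $\mathcal F$. The potentials and their conjugates are uniformly bounded on the supports, so Hoeffding's inequality gives the first claim.

Similarly, let $\hat\rho$ minimize the empirical version of

$$
\|q\|^2-2\mathbb Eq(X)=\|q-\rho\|^2-\|\rho\|^2
$$

over a finite net of $\mathcal D$. This achieves any prescribed $L^2$ accuracy, and hence any prescribed uniform accuracy. Neither net depends on $n$, $K$ or $\delta$. ∎

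### 4.2. A pilot at the oracle scale

Set $\overline{\mathcal F}:=\{f\in\mathcal F:\|\nabla f-\nabla\bar f\|\le r/2\}$, and choose

$$
f_k\in\operatorname*{arg\,min}_{f\in\overline{\mathcal F}}\|\nabla f-T_k\|,\qquad 1\le k\le K .
$$

Apply Lemma 1 to the second batch and define

$$
m_k:=\max_{j:\ \|\nabla f_j-\nabla f_k\|>0}
\frac{|\widehat R_{f_k}(f_j-f_k)|}{\|\nabla f_j-\nabla f_k\|},
$$

where an empty maximum equals zero. The pilot $\tilde f$ is an $f_k$ with smallest $m_k$.

**Lemma 3 (Pilot accuracy).** *Conditionally on a first batch satisfying (12), with probability at least $1-\delta/3$,*

$$
\|\nabla\tilde f-T_0\|\le r,\qquad\|\nabla\tilde f-T_0\|^2\le C(E_*+\tau). \tag{13}
$$

*Proof.* By (12), $f_0\in\overline{\mathcal F}$, and every gradient from $\overline{\mathcal F}$ is within $r$ of $T_0$. This proves the first claim and makes (4) available for every $f_k$.

Put $a_k:=\|\nabla f_k-T_0\|$. The definition of $f_k$ gives $a_k\le2\|T_k-T_0\|$. If $o$ minimizes $a_k$, then $a_o^2\le4\Lambda E_*$. By (4) and Lemma 1,

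$$
m_o\le C(a_o+\sqrt\tau).
$$

Fix $k$, and let $h:=f_o-f_k$ and $\ell:=\|\nabla h\|$. Since $T_0-\nabla f_k=\nabla h+(T_0-\nabla f_o)$, inequality (4) yields

$$
R_{f_k}(h)\ge\frac{\ell^2}{\Lambda M}-C\ell a_o-\theta\ell(\ell+a_o).
$$

As $\theta\le1/(2\Lambda M)$, it follows that $\ell\le C(m_k+a_o+\sqrt\tau)$. For the selected index, $m_k\le m_o$. Hence $a_k\le\ell+a_o\le C(a_o+\sqrt\tau)$. ∎

### 4.3. Oracle inequalities

**Selection procedure.** Solve (9) with $f=\tilde f$ and $D=D_k:=T_k-\nabla\tilde f$, and call the solutions $h_k$. From the third batch, compute

$$
G_{jk}:=\|D_j\|_\circ^2-\|D_k\|_\circ^2-2\widehat R_{\tilde f}(h_j-h_k).
$$

Let $\xi:=C_0\sqrt\tau$, with $C_0$ as in (15) below, and retain the indices

$$
\mathcal K:=\{j:\ G_{jk}\le\xi\|T_j-T_k\|_\circ\ \text{ for all }k\}.
$$

The selected index $\hat k$ is any element of $\mathcal K$. The aggregate $\widehat T$ is the midpoint of two retained maps at maximal $\|\cdot\|_\circ$-distance; these may coincide. If $\mathcal K$ is empty, return $T_1$.

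**Proposition 3 (Asymptotically exact selection and aggregation).** *Under Assumption 1, for every $\eta\in(0,1]$ there is $n_0(\eta)$ such that the following holds. For every archive in $L^2(\mu;\mathbb R^d)$ and every $n\ge n_0(\eta)\log(K/\delta)$, the procedure with $\theta=c\eta$ satisfies, with probability at least $1-\delta$,*

$$
E_{\hat k}\le(1+\eta)E_*+C\frac{\tau}{\eta},\qquad
\mathcal E(\widehat T)\le(1+\eta)E_*+C\tau. \tag{14}
$$

*The constant $C$ is independent of $\eta,n,K,\delta$ and of the archive.*

*Proof.* Work on the events of Lemmas 2 and 3, and on the event of Lemma 1 for the third batch. Their intersection has probability at least $1-\delta$.

Let $F$ be given by Proposition 2 with $f=\tilde f$, and put $F_k:=F(T_k)$. By (10),

$$
F_j-F_k=\|D_j\|_\circ^2-\|D_k\|_\circ^2-2R_{\tilde f}(h_j-h_k).
$$

Since $\|\nabla(h_j-h_k)\|\le C\|T_j-T_k\|_\circ$, Lemma 1 gives a constant $C_0$ such that

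$$
|G_{jk}-(F_j-F_k)|\le C_0\sqrt\tau\,\|T_j-T_k\|_\circ\qquad\forall j,k. \tag{15}
$$

Let $o$ minimize $F_k$. By (15), $o\in\mathcal K$, and every $j\in\mathcal K$ satisfies

$$
F_j\le F_o+2\xi\|T_j-T_o\|_\circ. \tag{16}
$$

We have $\|T_j-T_o\|_\circ\le2\sqrt{F_j}$ and $4\xi\sqrt{F_j}\le\theta F_j+4\xi^2/\theta$. Therefore

$$
(1-\theta)F_{\hat k}\le F_o+4\xi^2/\theta. \tag{17}
$$

Now write $\widehat T=(T_i+T_j)/2$, where $\Delta:=\|T_i-T_j\|_\circ$ is the diameter of the retained set. Since $o\in\mathcal K$, the parallelogram identity and (16) give

$$
F(\widehat T)=\frac{F_i+F_j}{2}-\frac{\Delta^2}{4}
\le F_o+2\xi\Delta-\frac{\Delta^2}{4}\le F_o+4\xi^2. \tag{18}
$$

By (11) and (13), there is $C_1$, independent of $\theta$, such that

$$
|F(T)-\mathcal E(T)|\le C_1\theta\big(\mathcal E(T)+E_*+\tau\big)\qquad\forall T .
$$

In particular,

$$
F_o\le(1+2C_1\theta)E_*+C_1\theta\tau,\qquad
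(1-C_1\theta)\,\mathcal E(T)\le F(T)+C_1\theta(E_*+\tau).
$$

Combining these bounds with (17) and (18), and taking $\theta=c\eta$ with $c$ small, proves (14). ∎

The regularity constants need not be known asymptotically. This gives an analogue of Stone's theorem [9] for arbitrary transport map estimators.

**Corollary 1 (Exactness without known regularity constants).** *There is a sequence of selection rules, depending only on $\Omega$, with the following property. Suppose that Assumption 1 holds for some constants, with $\rho$ and $\nabla^2f_0$ Hölder continuous. For every sequence of archives with*

$$
\log K_n\,\log n\le n\min\{1,E_*\},
$$

*the ratio $E_{\hat k}/E_*$ converges to one in probability.*

*Proof.* For $j\ge8$, consider the rule of Proposition 3 with

$$
\Lambda=M=1/\gamma=j,\qquad\omega(t)=j(t^{1/j}+t),\qquad\eta=\delta=1/j .
$$

The true problem belongs to this class for all large $j$. There is $B_j$, depending only on $j$ and $\Omega$, such that the sample-size requirement is at most $B_j\log K$ and the selection remainder is at most $B_j\log K/n$. Choose $j_n\to\infty$ so slowly that $j_nB_{j_n}\le\log n$ for all large $n$. Then, for large $n$, $E_{\hat k}\le(1+2/j_n)E_*$ with probability at least $1-1/j_n$. ∎

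### 4.4. Optimality of the remainders

**Proposition 4 (Matching lower bounds).** *Let $\mu$ be uniform on $\Omega$. Fix $K,\eta,\delta$, and let $n$ be sufficiently large.*

1. *For every selection rule, there are an archive of size $K$ and $f_0\in\mathcal F$ such that $E_{\hat k}\ge(1+\eta)E_*+c\tau/\eta$ with probability greater than $\delta$.*
2. *For every estimator, there are an archive of size $K$ and $f_0\in\mathcal F$ such that $E_*=0$ and $\mathcal E(\widehat T)\ge c\tau$ with probability greater than $\delta$.*

*Proof.* Let $W_j\subset C_c^\infty(\Omega)$ be spanned by $j$ disjointly supported translates of one bump at scale $cj^{-1/d}$. Every $b\in W_j$ satisfies $\|\Delta b\|\le Cj^{1/d}\|\nabla b\|$, where $\Delta$ now denotes the Laplacian. Since $\dim W_j=j$, we can choose $b_j\in W_j$ inductively so that the fields $\nabla b_j$ are orthonormal.

For fixed $a_1,\dots,a_m>0$ and $\sigma\in\{\pm1\}^m$, define

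$$
T_\sigma:=\mathrm{id}+n^{-1/2}\sum_{j=1}^m\sigma_ja_j\nabla b_j .
$$

For large $n$, this is the gradient of an element of $\mathcal F$, and it maps $\Omega$ onto itself. The corresponding target density is

$$
1-n^{-1/2}\sum_j\sigma_ja_j\Delta b_j+O(1/n),
$$

uniformly on $\Omega$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence, flipping $\sigma_j$ changes the law of the data by a divergence of at most $Ca_j^2j^{2/d}+o(1)$.

Let $\sigma$ be uniform. For an estimate $\hat\sigma$, put

$$
A:=\frac1n\sum_ja_j^2,\qquad H:=\frac1n\sum_ja_j^2\,\mathbf 1\{\hat\sigma_j\ne\sigma_j\}.
$$

We use two choices of parameters, together with the testing inequalities in [18, Chapter 2].

- Take $m=\lfloor\log_2K\rfloor$ and $a_j=cj^{-1/d}$. By Pinsker's inequality, each sign is missed with probability at least $1/4$. Thus $\mathbb EH\ge A/4$. Since $H\le A$, we get $\mathbb P(H\ge A/8)\ge1/7>\delta$.
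- Take $m=1$ and $a_1^2=c\log(1/\delta)$, so that the divergence is at most $\frac14\log(1/\delta)$. By the Bretagnolle–Huber inequality, $\mathbb P(H=A)\ge\delta^{1/4}/4>\delta$.

One of these choices has $A\ge c\tau$. For that choice, every $\hat\sigma$ satisfies $\mathbb P(H\ge A/8)>\delta$.

For the second claim, take the archive $\{T_\sigma\}$, repeating entries if necessary. Let $\hat\sigma_j$ be the sign of $\int(\widehat T-\mathrm{id})\cdot\nabla b_j$. Bessel's inequality gives $\mathcal E(\widehat T)\ge H$.

For the first claim, take the archive $\{\mathrm{id}+\lambda(T_\sigma-\mathrm{id})\}$ with $\lambda:=1+1/(4\eta)$. The candidate indexed by $\hat\sigma$ has error $(\lambda-1)^2A+4\lambda H$. When $H\ge A/8$,

$$
E_{\hat k}-(1+\eta)E_*\ge\frac{\lambda A}{2}-\frac{A}{16\eta}\ge\frac{A}{16\eta}.
$$

In both cases, the probability bound holds for at least one value of $\sigma$. ∎

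## 5. Obstructions without continuity

### 5.1. Unrestricted sources: the constant $\kappa$ is optimal

We return to the setting of (1), where the source is unrestricted. The construction starts from the classical planar configuration in which two couplings have equal cost. Additional coordinates then make either coupling uniquely optimal, in a way that a small sample cannot detect. Related uses of sparsely sampled supports appear in lower bounds for Wasserstein distance estimation [19].

**Proposition 5 (Condition-number barrier).** *Let $d\ge3$, $n\ge1$ and $0<\gamma<M$. There are two symmetric linear maps $T_\pm$ with spectrum in $[\gamma,M]$, and a finite family of transport problems, with the following properties. Every source is supported in the ball of radius two. Every true potential has a $1$-Lipschitz Hessian with spectrum in $[\gamma,M]$. In every problem,*

$$
E_*\ge c(\gamma,M)\,n^{-8/(d-2)} .
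$$

*Moreover:*

1. *every selection rule has $E_{\hat k}=\kappa E_*$ with probability at least $0.45$ in some problem of the family;*
2. *every estimator has $\mathcal E(\widehat T)\ge\kappa E_*/5$ with probability at least $0.45$ in some problem of the family.*

*Proof.* Set

$$
\beta:=\sqrt{\gamma M},\qquad a:=\frac{2\gamma M}{\gamma+M},\qquad b:=\beta\,\frac{\kappa-1}{\kappa+1},
$$

so that $a^2+b^2=\beta^2$. Define

$$
T_\pm:=\begin{pmatrix}a&\pm b\\ \pm b&\gamma+M-a\end{pmatrix}\oplus\beta I_{d-2}.
$$

The planar block has trace $\gamma+M$ and determinant $\gamma M$, so its eigenvalues are $\gamma$ and $M$.

Let $N:=20n^2$ and $r:=\frac12N^{-1/(d-2)}$. By a volume comparison, the unit ball of $\mathbb R^{d-2}$ contains points $z_1,\dots,z_N$ at mutual distances at least $2r$. Put $t:=c_0r^2$, where $c_0\le1$ is chosen below. For signs $\sigma,s_1,\dots,s_N$, let

$$
x_j:=(ts_j,\,0,\,z_j),\qquad y_j:=(0,\,\beta t\sigma s_j,\,\beta z_j).
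$$

Take $\mu$ uniform on the $x_j$ and $\nu$ uniform on the $y_j$.

Let $\chi$ be a smooth function equal to one near zero and to zero on $[1,\infty)$. Define

$$
f_0(x):=\frac\beta2|x|^2+\sum_j\chi\Big(\frac{|x-x_j|^2}{r^2}\Big)\,(y_j-\beta x_j)\cdot(x-x_j).
$$

The summands are nonzero on disjoint balls, and $|y_j-\beta x_j|=\sqrt2\,\beta t$. The second and third derivatives of the sum therefore have operator norms at most $C\beta t/r$ and $C\beta t/r^2$, with $C$ absolute. For $c_0=c_0(\gamma,M)$ small, $f_0$ has the stated regularity. Since $\nabla f_0(x_j)=y_j$, its gradient is the optimal map.

Direct computation gives

$$
\begin{aligned}
\mathcal E(T_\sigma)&=t^2\big(a^2+(\beta-b)^2\big)=\frac{4\beta^2t^2}{\kappa+1},\\
\mathcal E(T_{-\sigma})&=t^2\big(a^2+(\beta+b)^2\big)=\kappa\,\mathcal E(T_\sigma).
\end{aligned}
$$

The lower bound on $E_*$ follows from the choice of $t$.

Now draw all signs independently and uniformly. With probability at least $1-2n^2/N=0.9$, the $2n$ observations have distinct indices $j$. On this event, each observed index reveals either $s_j$ or $\sigma s_j$, but not both. The data and the unobserved signs are then jointly independent of $\sigma$. A selection rule therefore returns $T_{-\sigma}$ with conditional probability $1/2$. This proves the first claim after averaging over the family.

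For the second claim, condition also on the data, the unobserved signs, and any internal randomness. At each unobserved $x_j$, the two possible values of $y_j$ are $2\beta t$ apart. The two corresponding squared errors of $\widehat T$ thus sum to at least $2\beta^2t^2$. For at least one of the two equally likely values of $\sigma$,

$$
\mathcal E(\widehat T)\ge\Big(1-\frac{2n}{N}\Big)\beta^2t^2\ge0.9\,\frac{\kappa+1}{4}E_*\ge\frac\kappa5E_* .
$$

Averaging again completes the proof. ∎

Thus a selection inequality with leading constant below $\kappa$ must have a remainder of order at least $n^{-8/(d-2)}$. This quantity stays bounded away from zero while $n\le2^d$. Together with (1), this identifies $\kappa$ as the optimal constant among rules with a dimension-free remainder. For $d\ge11$, it also shows that the assumption on the source cannot be dropped from Proposition 3.

### 5.2. Oscillating Jacobians

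The second obstruction keeps the source uniform and removes only the modulus of continuity of the Hessian.

**Proposition 6 (Two-sided Jacobian bounds do not suffice).** *Let $d\ge2$, let $\gamma<1<M$, and let $\mu$ be uniform on $\Omega$. For all large $n$, there is an archive of two maps with the following property. For every selection rule, some smooth $f_0$ with $\gamma I\preceq\nabla^2f_0\preceq MI$ gives*

$$
E_{\hat k}\ge(1+c)E_*+c\,n^{-4/d}
$$

*with probability at least $0.4$.*

*Proof.* Choose $b\in C_c^\infty(0,1)$ equal to one on $[1/4,3/4]$. For a small fixed $\varepsilon>0$, put $q_\pm(s):=s\pm\varepsilon b(s)$. On the unit ball, define

$$
P_\pm(x):=\big(q_\pm^{-1}(|x|^d)\big)^{1/d}\frac{x}{|x|}.
$$

These maps are smooth radial gradients, equal to the identity near the center and near the boundary. For small $\varepsilon$, their Jacobians have spectrum in $[\gamma,M]$. They send Lebesgue measure on the ball to the densities $1\pm\varepsilon b'(|y|^d)$, whose average is one.

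The average of the maps is not the identity. Indeed, for $s=|x|^d\in[1/3,2/3]$, strict concavity gives

$$
\tfrac12\big[(s-\varepsilon)^{1/d}+(s+\varepsilon)^{1/d}\big]<s^{1/d}.
$$

Place $N:=10n^2$ disjoint balls of a common radius $r\asymp N^{-1/d}$ in $\Omega$. For $\sigma\in\{\pm1\}^N$, let $T_\sigma$ act as the rescaled $P_{\sigma_j}$ on ball $j$, and as the identity elsewhere. Let $\overline T$ be the average of $T_\sigma$ over $\sigma$. The archive is $\{\mathrm{id},\overline T\}$. The quantities

$$
v_1:=\|\overline T-T_\sigma\|^2,\qquad v_2:=\|\overline T-\mathrm{id}\|^2
$$

do not depend on $\sigma$, and both are of order $r^2\asymp n^{-4/d}$.

For uniform $\sigma$, the variable $\|T_\sigma-\mathrm{id}\|^2$ has mean $v_1+v_2$ and standard deviation $O(r^2N^{-1/2})$. It therefore exceeds $v_1+v_2/2$ with probability tending to one.

Every $T_\sigma$ preserves the mass of each ball. Unless two target samples fall in the same ball, the data averaged over $\sigma$ have the same law as under $T_0=\mathrm{id}$. The total variation distance between the two laws is thus at most $n^2/(2N)=0.05$.

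If the rule selects $\overline T$ with probability at least $0.4$ under $T_0=\mathrm{id}$, it incurs error $v_2$ while $E_*=0$. Otherwise, it selects $\mathrm{id}$ with probability at least $0.55$ under the mixture. With probability at least $0.55-o(1)$, its error is then at least $v_1+v_2/2$, while $E_*=v_1$. Either case proves the claim. ∎

For $d\ge5$, the term $n^{-4/d}$ dominates $1/n$. Hence the selection inequality in (14) fails for small $\eta$ when the Hessian has no common modulus of continuity.

## 6. Discussion and outlook

Under Assumption 1, unpaired samples suffice to select among arbitrary transport map estimators with asymptotically no multiplicative loss. The Riesz correction (9) converts the weighted pairing measured by the residual into the $L^2(\mu)$ pairing that defines the error. This conversion needs only a fixed relative accuracy, so the slow rates for estimating the density and the Jacobian do not enter the remainder. The price of a large archive is smaller than the regression price $\log K/n$, because the test functions are one derivative smoother than the candidates.

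For unrestricted sources, the marginals can conceal which of two couplings is optimal. The factor $\kappa$ of the semi-dual criterion is then a feature of the statistical problem itself.

Proposition 3 is a statistical result in fixed dimension. Its threshold $n_0(\eta)$ comes from covering arguments and can be very large in high dimension. The procedure also uses projections and elliptic solves, for which we give no complexity bound. Quantitative dependence on the dimension, efficient implementation, and sources with unbounded support remain open.
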